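# The Worst-Case Rate of MicroAdam: Sparsity Is Free Down to √d Coordinates, and Can Speed Up AMSGrad

Claude

*Autonomous unpublished manuscript*

## Abstract

MicroAdam (Modoranu et al., 2024) feeds AMSGrad only $k$ of the $d$ gradient coordinates per step and keeps the rest in a quantized error buffer. Its known guarantee matches that of AMSGrad up to a factor $(d/k)^2$ in the number of iterations. We determine how far this guarantee can be improved. For smooth non-convex objectives, and under the Polyak–Łojasiewicz (PL) condition, we prove upper and lower bounds whose leading terms agree up to absolute constants. For fixed $\beta_2$ and a small stability constant, the non-convex iteration complexity is proportional to $k+d/k$, against $d$ for AMSGrad. Sparsification therefore makes AMSGrad faster in the worst case, by a factor of order $\sqrt d$ at $k=\sqrt d$. For every $\beta_2$ and every stability constant, keeping $k\ge\sqrt d$ coordinates costs at most an absolute constant in the leading term. The lower bounds hold in fixed dimension and use a ratchet driven by unbiased noise.

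## 1 Introduction

MicroAdam (Modoranu et al., 2024) reduces the memory of adaptive optimization by applying Top-K sparsification before the gradient reaches the moment estimates. Error feedback returns the discarded entries later. For SGD, such delays affect only higher-order terms of the rate (Karimireddy et al., 2019). In an adaptive method they also change the step sizes, because delayed entries arrive in bursts and the second moment squares them.

The existing analysis bounds each burst through the norm of the whole error buffer, which puts a factor $d/k$ in front of the leading $1/\sqrt T$ term. At the recommended density of 1%, the guarantee asks for about $10^4$ times more iterations than without compression. We ask how much of this cost is real.

**Contributions.** Let $G$ bound the stochastic gradients, let $\sigma^2$ bound their variance, and let $\epsilon$ be the stability constant. We show that the worst-case rate is governed by

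$$
S^2:=\epsilon+G^2\Big(1+\frac{\sqrt d}{k}+(1-\beta_2)\frac{d}{k^2}\Big),
\qquad
K:=\min\Big\{\frac{\sigma^2}{\epsilon},\ \frac{k}{1-\beta_2},\ d\Big\}. \tag{1}
$$

For $L$-smooth objectives with initial gap $\Delta$, the best constant step size gives an average squared gradient norm of order $\sqrt{L\Delta S^2K/T}$ (Theorems 1 and 2). Under the PL condition with constant $\mu$, the optimality gap is of order $LS^2K\log T/(\mu^2T)$ (Theorems 3 and 4). The upper bounds allow a quantized buffer, and the lower bounds hold even with an exact one.

As $k$ decreases, $K$ shrinks, while $S$ stays within a constant of its uncompressed value until $k$ reaches $\sqrt d$. Earlier bounds only get worse with compression. The true rate need not be monotone in $k$.

## 2 Related Work

The closest results are those of Modoranu et al. (2024) and the analysis of Comp-AMS by X. Li et al. (2022), which they extend. Both treat general contractive compressors, while we use the specific structure of Top-K. For uncompressed AMSGrad (Reddi et al., 2018), Zhou et al. (2024) prove the rate $O(\sqrt{d/T}+d/T)$ under an $\ell_\infty$ gradient bound. B. Li et al. (2023) compress the error buffer of SGD, and Moayedikia (2026) gives dimension-free buffer bounds for a different scheme that compresses momentum. We know of no earlier matching bounds in $k$ for a sparsified adaptive method.

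Drori and Shamir (2020) prove a tight lower bound for SGD in which noise raises the objective along some coordinates while another coordinate descends. We borrow this idea. Their construction has dimension $T$, and the dimension in Arjevani et al. (2023) also grows with the accuracy, so neither identifies the dependence on $d$ and $k$. Recent lower bounds for AMSGrad on the logistic loss (Vaswani et al., 2026) and for Adam with long second-moment memory (Kim, 2026) concern uncompressed methods.

Three of our tools are classical. Top-K with error feedback is a cup-flushing game, and Lemma 1 adapts to an $\ell_2$ budget the averaging argument used for such games (Dietz and Sleator, 1987; Adler et al., 2003). Virtual iterates are standard for error feedback (Stich et al., 2018). The use of position-dependent noise to drive a particle through a periodic potential is due to Büttiker (1987) and Landauer (1988).

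## 3 The MicroAdam Algorithm

**Notation.** We write $w=1/(1-\beta_2)$, $\kappa=\sqrt d/k$ and $\nabla_t=\nabla f(\theta_t)$. Unmarked norms are Euclidean. The letter $c$ denotes small positive absolute constants, and $O(\cdot)$ hides absolute constants. The letter $C$ denotes quantities bounded by a fixed polynomial in $d,w,1-\beta_1,G,\sigma,L,\Delta,\epsilon$ and their reciprocals, with $\mu$ added to this list in the PL results. Both letters may change from line to line. Neither depends on $\eta$ or $T$.

**Algorithm Description.** We study the version analyzed by Modoranu et al. (2024, Algorithm 3). The operator $T_k$ keeps $k$ entries of largest magnitude, with arbitrary tie-breaking, and $\mathcal Q$ is the error quantizer.

> **Algorithm 1: MicroAdam.** Given $\beta_1,\beta_2\in(0,1)$, $\epsilon,\eta>0$ and $\theta_1$, set $e_1=m_0=v_0=\hat v_0=0$. For $t=1,\dots,T$:
>
> 1. Draw a stochastic gradient $g_t$ at $\theta_t$ and set $a_t=g_t+e_t$.
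> 2. Set $\tilde g_t=T_k(a_t)$, $r_t=a_t-\tilde g_t$ and $e_{t+1}=\mathcal Q(r_t)$.
> 3. Set $m_t=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^2$.
> 4. Set $\hat v_t=\max(\hat v_{t-1},v_t)$ and $H_t=\operatorname{diag}(\hat v_t+\epsilon)^{-1/2}$.
> 5. Set $\theta_{t+1}=\theta_t-\eta H_tm_t$.

We put $H_0=\epsilon^{-1/2}I$. The choice $k=d$ gives AMSGrad.

**Intuition.** A dense gradient of norm $G$ adds $G/\sqrt d$ to each coordinate, and a coordinate waits about $d/k$ steps to be selected. Its burst has size $G\kappa$, which exceeds $G$ only when $k<\sqrt d$. This explains why the smallest coordinate step size is about $\eta/S$.

On the other hand, emptying a coordinate preserves the expected sum of squares of the noise that entered it. All noise is thus accounted for by $k$ entries per step, each of which has square at most $w$ after normalization. This explains $K$.

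## 4 Tight Convergence Rates for MicroAdam

### 4.1 Gradient and Error Compression

**Assumption 1.** The quantizer uses fresh randomness and satisfies $\mathbb E\,\mathcal Q(x)=x$ and $\|\mathcal Q(x)-x\|\le\omega\|x\|$, with $\omega\le k/(4d)$.

For Top-K, Modoranu et al. require $(1+\omega)\sqrt{1-k/d}<1$. When $k\le d/2$, this forces $\omega<k/d$, so the two conditions differ by at most a factor of four.

### 4.2 General Smooth Non-convex Functions

**Assumption 2.** The function $f$ is $L$-smooth, and $f(\theta_1)-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 3.** At every iterate, $\|g_t\|\le G$. Given the past, $g_t$ has mean $\nabla_t$ and $\mathbb E\|g_t-\nabla_t\|^2\le\sigma^2$, where $0<\sigma\le G$.

An *instance* is a function, a starting point and a gradient oracle that satisfy Assumptions 2 and 3.

**Main Result.** The following bounds agree in their leading terms, both after tuning and at each step size in a wide range.

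**Theorem 1 (Non-convex upper bound).** *Under Assumptions 1–3, for every $\eta>0$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|^2\le 24S\Big(\frac{\Delta}{\eta T}+\eta LK\Big)+C\Big(\eta^2+\frac\eta T\Big).
$$

*For $\eta=\sqrt{\Delta/(LKT)}$, this is at most $48\sqrt{L\Delta S^2K/T}+C/T$.*

**Theorem 2 (Non-convex lower bound).** *Let $d\ge4$, $2\le k\le d$, $G^2\le L\Delta$ and $T\ge C$, and let $\mathcal Q$ be the identity.*

*(a) If $C/T\le\eta\le1/(C\log T)$, there is an instance on which, with probability at least $1/2$,*

$$
\min_{t\le T}\|\nabla_t\|^2\ge cS\Big(\frac{\Delta}{\eta T}+\eta LK\Big).
$$

*(b) For every $\eta>0$, there is an instance with $\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|^2\ge c\sqrt{L\Delta S^2K/T}$.*

**Discussion.** For small $\delta$, an average squared gradient norm of $\delta$ takes $\Theta(L\Delta S^2K/\delta^2)$ iterations in the worst case. The table gives this count in units of $L\Delta G^2/\delta^2$, for fixed $\beta_2$ and $\sigma=G$.

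| | $\epsilon\le G^2/d$ | $\epsilon=G^2$ |
|---|---|---|
| Bound of Modoranu et al., tuned, with $\omega=0$ | $(d/k)^2\,G^2/\epsilon$ | $(d/k)^2$ |
| MicroAdam, tight | $k+d/k$ | $1+d/k^2$ |
| AMSGrad, tight | $d$ | $1$ |

For all $\beta_2$ and $\epsilon$, any $k\ge\sqrt d$ matches or improves on AMSGrad, up to an absolute constant. The last column shows that this threshold cannot be lowered.

When $\epsilon\le\sigma^2/d$ and $k\ge\sqrt d$, MicroAdam is faster than AMSGrad by a factor of order $\max\{1,(1-\beta_2)d/k\}$. At the defaults $k=d/100$ and $\beta_2=0.999$, the two have the same order. Finally, $S^2K\ge\sigma^2$ always holds, so no setting improves on the order of tuned SGD for this class.

### 4.3 Non-convex Functions under the PL Condition

**Assumption 4.** For all $\theta$, $\|\nabla f(\theta)\|^2\ge2\mu(f(\theta)-f^*)$.

**Theorem 3 (PL upper bound).** *Under Assumptions 1–4, for $T\ge2$ and $\eta=12S\log T/(\mu T)$,*

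$$
\mathbb Ef(\theta_{T+1})-f^*\le\frac{144\,LS^2K\log T}{\mu^2T}+\frac{C\log^2T}{T^2}.
$$

**Theorem 4 (PL lower bound).** *In the setting of Theorem 2, let $\mu\le cL$ and $C\le T\le e^{cL/\mu}$. For every $\eta\le1/C$, there is an instance satisfying Assumption 4 with*

$$
\mathbb Ef(\theta_{T+1})-f^*\ge\frac{c\,LS^2K\log T}{\mu^2T}.
$$

**Discussion.** The leading term in Theorem 2 of Modoranu et al. has an additional summand proportional to $d$, which Theorem 3 removes. Theorem 4 shows that the remaining factors, including $\log T$ and $L/\mu^2$, are needed for constant step sizes. Its range of horizons starts at a polynomial in the parameters and ends at an exponential in $L/\mu$.

## 5 Limitations

Our results concern the analyzed form of MicroAdam with a constant step size. They do not cover the sliding-window implementation. Neither Assumption 1 nor the original condition is guaranteed by four-bit quantization at 1% density. The leading terms dominate only once $T$ exceeds a polynomial in the parameters, including $d$ and $1/\epsilon$, and we have not optimized constants.

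The hard instance depends on the hyperparameters and on $T$. Its noise depends on the current point and periodically on time, as Assumption 3 permits. Taking $J=1$ in Appendix A.2 removes the time dependence, and the same proofs give the lower bounds with $K$ replaced by $\min\{\sigma^2/\epsilon,k\}$. The table is unchanged.

## A Deferred Proofs

Put $a_0=r_0=0$ and $b_t=g_t+e_t-r_{t-1}$, so that $a_t=r_{t-1}+b_t$. Define virtual iterates by

$$\bar\theta_1=\theta_1,\qquad\bar\theta_{t+1}=\bar\theta_t-\eta H_{t-1}b_t.$$

Let $\mathcal F_{t-1}$ contain all randomness drawn before $r_{t-1}$ is quantized. Then $\theta_t,\bar\theta_t,r_{t-1}$ and $H_{t-1}$ are $\mathcal F_{t-1}$-measurable, and $\mathbb E[b_t\mid\mathcal F_{t-1}]=\nabla_t$.

We repeatedly use summation by parts. If $D_t\in[0,D]$ is nonincreasing and $|X_t|\le X$, then over any interval of indices

$$\Big|\sum_tD_t(X_t-X_{t-1})\Big|\le2DX. \tag{2}$$

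### A.1 Intermediate Lemmas

**Lemma 1.** *For all $t$, $\|b_t\|\le2G$ and $\|a_t\|_\infty\le M:=2G(1+3\kappa)$.*

*Proof.* Top-K gives $\|r_t\|\le(1-\frac{k}{2d})\|a_t\|$. If $\|a_{t-1}\|\le4Gd/k$, then $\|e_t-r_{t-1}\|\le G$. Hence $\|b_t\|\le2G$ and $\|a_t\|\le4Gd/k$, and the first claim follows by induction.

Let $A_t(j)$ be the mean of the $j$ largest magnitudes in $a_t$. This mean is a norm, bounded by $\|\cdot\|/\sqrt j$. Since $r_{t-1}$ is $a_{t-1}$ with its $k$ largest entries removed,

$$
A_t(j)\le A_{t-1}(\min\{j+k,d\})+\frac{2G}{\sqrt j},\qquad
A_t(d)\le\Big(1-\frac kd\Big)A_{t-1}(d)+\frac{2G}{\sqrt d}.
$$

The second inequality gives $A_t(d)\le2G\kappa$. Iterating the first from $j=1$ gives

$$
A_t(1)\le2G+2G\sum_{1\le l\le d/k}(lk)^{-1/2}+2G\kappa\le M.\qquad\square
$$

**Lemma 2.** *Every diagonal entry of $H_t$ is at least $1/(6S)$.*

*Proof.* Fix a coordinate and drop its index. One of $\tilde g_\tau$ and $r_\tau$ is zero, so $|\tilde g_\tau|=|a_\tau|-|r_\tau|\le2G+|r_{\tau-1}|-|r_\tau|$. Therefore

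$$
\sum_{\tau\le t}\beta_2^{t-\tau}|\tilde g_\tau|\le2Gw+\sum_{\tau<t}(1-\beta_2)\beta_2^{t-\tau-1}|r_\tau|\le2Gw+M.
$$

Using $\tilde g_\tau^2\le M|\tilde g_\tau|$, we get $v_t\le2GM+M^2/w\le36G^2(1+\kappa+\kappa^2/w)$. $\square$

**Lemma 3.** *For all $t$, $\|\theta_{t+1}-\theta_t\|\le C\eta$ and $\|\bar\theta_{t+1}-\theta_{t+1}\|\le C\eta$.*

*Proof.* The first claim follows from $\|m_t\|_\infty\le M$. Put $\mathcal E_t=r_t+\frac{\beta_1}{1-\beta_1}m_t$. Then $b_t-m_t=\mathcal E_t-\mathcal E_{t-1}$, so

$$
\frac{\bar\theta_{t+1}-\theta_{t+1}}\eta=\sum_{\tau\le t}(H_\tau-H_{\tau-1})m_\tau-\sum_{\tau\le t}H_{\tau-1}(\mathcal E_\tau-\mathcal E_{\tau-1}).
$$

Since $H_\tau$ is nonincreasing, each coordinate of the first sum has magnitude at most $M/\sqrt\epsilon$. The second sum is bounded by (2). $\square$

Lemmas 1–3 hold on every sample path. At time $t$, they require of the oracle only that $\|g_\tau\|\le G$ for $\tau\le t$.

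**Lemma 4.** *For deterministic nondecreasing weights $\pi_1,\dots,\pi_T\in[0,1]$,*

$$
\sum_t\pi_t\,\mathbb E\|H_{t-1}b_t\|^2\le2K\sum_t\pi_t+C\Big(1+\sum_t\pi_t\,\mathbb E\|\nabla_t\|\Big).
$$

*Proof.* The weights are a nonnegative combination, of total mass at most one, of indicators of intervals $[t_0,T]$. It suffices to treat one such interval, of length $N$. Let $\mathrm{Err}$ denote terms of magnitude at most $C(1+\sum_t\mathbb E\|\nabla_t\|)$, with sums taken over that interval.

Since $\tilde g_t$ and $r_t$ have disjoint supports,

$$b_{t,i}^2=\tilde g_{t,i}^2+(r_{t,i}^2-r_{t-1,i}^2)-2r_{t-1,i}b_{t,i}.$$

Multiply by $(H_{t-1})_{ii}^2$, or by $1$, and sum. Apply (2) to the middle term and condition on $\mathcal F_{t-1}$ in the last. This gives

$$
\sum_t\mathbb E\|H_{t-1}b_t\|^2=\sum_t\mathbb E\|H_{t-1}\tilde g_t\|^2+\mathrm{Err},\qquad
\sum_t\mathbb E\|b_t\|^2=\sum_t\mathbb E\|\tilde g_t\|^2+\mathrm{Err}. \tag{3}
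$$

We bound the first sum in three ways, one for each term in $K$.

First, $\tilde g_{t,i}^2\le wv_{t,i}$ gives $\|H_t\tilde g_t\|^2\le wk$. Replacing $H_t$ by $H_{t-1}$ costs at most $dM^2/\epsilon$ in total. This yields $Nwk+\mathrm{Err}$.

Second, $\tilde g_{t,i}^2=v_{t-1,i}+w(v_{t,i}-v_{t-1,i})$ and $(H_{t-1})_{ii}^2v_{t-1,i}\le1$. With (2), this yields $Nd+\mathrm{Err}$.

Third, the quantization error is uncorrelated with $g_t$, and its squared norm is at most $\omega^2\frac dk\|\tilde g_{t-1}\|^2$, where $\tilde g_0=0$. Thus

$$\mathbb E\|b_t\|^2\le\sigma^2+G\,\mathbb E\|\nabla_t\|+\tfrac1{16}\mathbb E\|\tilde g_{t-1}\|^2.$$

The second identity in (3) now gives $\sum_t\mathbb E\|b_t\|^2\le2N\sigma^2+\mathrm{Err}$, which yields $2N\sigma^2/\epsilon+\mathrm{Err}$. $\square$

### A.2 The Hard Instances

In this subsection $d\ge4$, $k\ge2$, $G^2\le L\Delta$ and $\eta\le1/C$. The quantizer is the identity, so $b_t=g_t$.

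The construction first inflates the second moment of one coordinate, which then moves slowly. Noise later pushes other coordinates, whose step sizes are still large, uphill at a rate that cancels the progress of the slow one.

**Coordinates.** Put

$$n=\lfloor d/2\rfloor,\qquad k'=\lceil k/4\rceil,\qquad J=\min\big\{\lfloor w\rfloor,\ \lfloor\lceil d/4\rceil/k'\rfloor\big\}.$$

Then $k'<k$, $Jk'\ge K/8$ and $1+n+Jk'\le d$. Choose disjoint blocks $U_0,\dots,U_J\subset\{2,\dots,d\}$ with $|U_0|=n$ and $|U_j|=k'$ for $j\ge1$. Let $p_j$ be the indicator of $U_j$, scaled to unit norm. Write $x$ for the first coordinate of $\theta$, $u=\langle p_0,\theta\rangle$, and $y_j=\langle p_j,\theta\rangle$ for $j\ge1$. A subscript $t$ means evaluation at $\theta_t$, and a bar means evaluation at the virtual iterate.

**Scales.** For a curvature parameter $0<\nu\le cL$, set

$$
h=\frac{\sqrt K}{4\sigma},\quad
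\alpha=\sqrt{\frac{20}{hS}},\quad
s=\frac{\sigma}{72}\sqrt{\frac{\eta Lh}{J}},\quad
\ell=\frac{8s}{L},\quad
\gamma=\frac{s\sqrt J}{126\alpha},\quad
R=\frac\gamma\nu.
$$

Since $S^2K\ge\sigma^2$, we have $\alpha^2\le80$. Substitution gives

$$
Js\ell=\frac{\eta h\sigma^2}{648},\qquad\gamma^2=c\,\eta LKS,\qquad s\sqrt J=O(\nu R),\qquad\ell\sqrt J=O(\nu R/L). \tag{4}
$$

The numbers $s,\ell,\gamma$ lie between $\sqrt\eta/C$ and $C\sqrt\eta$, and $R\ge\gamma/L$. For $\eta\le1/C$, errors of size $C\eta$ are therefore as small a fraction of $\ell$ and $R$ as we need. All constants are uniform in $\nu$ and in the parameter $x_0$ below.

**Objective.** Put $z=x+\frac{\alpha}{\sqrt J}\sum_jy_j$, and let $\rho(\theta)$ be the distance to the wedge $\{x\le0,\ z\le0\}$. Outside the wedge, $\nabla\rho$ is a unit vector in the cone generated by $\nabla x$ and $\nabla z$. Hence $\rho$ is nondecreasing in every coordinate, and

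$$
\max\{x,z/9\}\le\rho\le\max\{x,z,0\},\qquad
\tfrac19\le\partial_x\rho\le1,\qquad0\le\partial_{y_j}\rho\le\alpha/\sqrt J, \tag{5}
$$

where the derivative bounds apply when $\rho>0$. If $y=0$ and $x>0$, then $\rho=x$ and $\partial_{y_j}\rho=0$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[2,21]$, vanishes outside $(1,22)$, and has $|\chi'|\le2$. Define

$$
f=\frac\nu2\rho^2+\chi(\rho/R)\,\Phi+\frac L8(x+u-x_0)_+^2,\qquad
\Phi=s\ell\sum_{j=1}^J\big(1+\cos(y_j/\ell)\big).
$$

We call the last term of $f$ the *hinge*. The starting point has $x=x_0+G/L$ and all other coordinates zero. We require

$$x_0\ge G/L,\qquad\nu x_0\le G/20,\qquad\nu x_0^2\le\Delta/4. \tag{6}$$

**Oracles.** The *plain instance* replaces $\Phi$ by zero and returns exact gradients.

The *ratchet instance* keeps $\Phi$ and also requires $x_0\ge23R$. At step $t$, let $j\in\{1,\dots,J\}$ satisfy $j\equiv t\pmod J$. The step is *noisy* if

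$$\rho_t\le21R\quad\text{and}\quad(y_{j,t}/\ell\bmod2\pi)\notin[\pi/4,3\pi/4].$$

A noisy step returns $g_t=\nabla_t+\frac\sigma2\xi_tp_j$, where $\xi_t$ is a fresh uniform sign. Other steps return $\nabla_t$. Let $t_e$ be the first time with $\rho_t\le21R$.

By induction, $y=0$ throughout the plain instance, and up to time $t_e$ in the ratchet instance.

**Lemma 5.** *Both instances satisfy Assumptions 2–4 with $f^*=0$ and $\mu=\nu/500$. Everywhere, $f\ge\nu\rho^2/2$ and $\|\nabla f\|\ge\nu\rho/18$. The sequences $x_t$ and $u_t$ are nonincreasing. In the ratchet instance, $\rho_t\le23R$ for all $t\ge t_e$.*

*Proof.* By (4) and $\nu\le cL$,

$$0\le\Phi\le\nu R^2/4,\qquad\|\nabla\Phi\|=O(\nu R),\qquad\|\nabla^2\Phi\|\le L/8.$$

As $\rho$ is the distance to a convex set, $\rho^2/2$ is $1$-smooth and $\|\nabla^2\rho\|\le1/\rho$ almost everywhere outside that set. The hinge is $L/2$-smooth. The product rule shows that $f$ has smoothness constant $5L/8+O(\nu)\le L$. Also $f\ge\nu\rho^2/2$, $f(0)=0$, and $f(\theta_1)\le2\nu x_0^2+G^2/(8L)\le\Delta$.

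On the support of $\chi(\rho/R)$ we have $\rho\ge R$, so $|\chi'|\Phi/R\le\nu\rho/2$. With (5), this gives

$$
\partial_xf\ge\frac{\nu\rho}{18}+\frac L4(x+u-x_0)_+,\qquad
f\le\frac34\nu\rho^2+\frac L8(x+u-x_0)_+^2.
$$

These imply the gradient lower bound and the PL inequality.

On $\{1\}\cup U_0$, the gradient is nonnegative and there is no noise. Hence $a_t,\tilde g_t,m_t$ are nonnegative there, and $x_t,u_t$ are nonincreasing.

We prove $\|g_t\|\le G$ by induction, so Lemma 3 applies up to $\theta_t$. While $\rho>22R$, every entry of $g$ is nonnegative and $\rho(\bar\theta)$ cannot increase. Lemma 3 then gives $\rho_t\le22R+C\eta\le23R$ for $t\ge t_e$ in the ratchet instance. In all other cases $\rho_t=(x_t)_+$. Thus $\rho_t\le x_0+G/L$, and

$$\|\nabla_t\|\le\tfrac32\nu(x_0+G/L)+s\sqrt J+\tfrac{\sqrt2}4G\le G/2.$$

The noise is centered and has norm at most $\sigma/2\le G/2$. $\square$

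Let $t_*$ be the first time with $x_t\le x_0$. Since $u_t\le0$, the hinge vanishes from then on.

**Lemma 6.** *In both instances, $(H_{t-1})_{11}\le28/S$ for $t\ge t_*$. In the ratchet instance, $(H_t)_{ii}\ge h$ for all $t\ge0$ and all $i\in U_1\cup\dots\cup U_J$.*

*Proof.* Let $N=\lceil w+30M/G\rceil$. In the first $d+N$ steps, the iterate moves by at most $C\eta$. So $t_*>d+N$, and each of these steps adds at least $G/5$ to coordinate $1$ of the buffer and at least $G/(5\sqrt n)$ to each coordinate of $U_0$. Write $V=\hat v_{d+N,1}$. Summing over $d<t\le d+N$,

$$
\sum_t\tilde g_{t,1}\ge\frac{NG}5-M\ge\frac{NG}6,\qquad
\sum_t\tilde g_{t,1}^2=\sum_t\big(v_{t-1,1}+w(v_{t,1}-v_{t-1,1})\big)\le2NV. \tag{7}
$$

By Cauchy–Schwarz, $V\ge G^2/72$.

Now suppose $\kappa\ge1$, so that $k\le n$, and put $l=\lfloor n/k\rfloor$. In any $l-1$ steps, at most $n-k$ coordinates are selected. At each time in (7), at least $k$ coordinates of $U_0$ therefore satisfy

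$$a_{t,i}\ge\frac{lG}{5\sqrt n}\ge\frac{G\sqrt n}{10k}\ge\frac{G\kappa}{16},$$

where we used $n\ge2d/5$. So every nonzero $\tilde g_{t,1}$ in (7) is at least $G\kappa/16$. Then (7) gives $V\ge G^2\kappa/192$, and a single such entry gives $V\ge G^2\kappa^2/(256w)$. Whether or not $\kappa\ge1$, we obtain $V+\epsilon\ge S^2/768$, which proves the first claim.

For the second claim, note that these blocks receive nothing before $t_e$. From $t_*$ to $t_e$, the value of $x$ falls by at least $2R-C\eta$, which takes more than $d$ steps. During these steps the gradient is supported on coordinate $1$. Since $k\ge2$, the support of $r_t$ shrinks at every step until it is empty. Hence $r_{t_e-1}=0$.

For $t\ge t_e$, Lemma 5 and (4) give $\|\nabla_t\|=O(\gamma)$. Since $k'+1\le k$, Top-K leaves no more than we would by removing the noisy block and the position of the largest entry of $r_{t-1}+\nabla_t$. Thus

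$$\|r_t\|\le\sqrt{1-1/d}\;\|r_{t-1}+\nabla_t\|,$$

and so $\|r_t\|=O(d\gamma)\le C\sqrt\eta$. For $i\in U_j$, it follows that $\tilde g_{t,i}^2\le\frac{\sigma^2}{2k'}\mathbf 1[t\equiv j]+C\eta$. Since $J\le w$, we have $(1-\beta_2)/(1-\beta_2^J)\le2/J$. Therefore

$$\hat v_{t,i}+\epsilon\le\frac{\sigma^2}{Jk'}+2\epsilon\le\frac{10\sigma^2}K\le h^{-2}.\qquad\square$$

**Lemma 7.** *In the plain instance, $\rho_t\ge x_0e^{-56\eta\nu T/S}-C\eta$ for all $t\le T+1$.*

*Proof.* The claim is clear before $t_*$. Let $\delta=C\eta$ be the bound of Lemma 3 and put $X_t=\bar x_t+\delta\ge x_t$. Then $X_{t_*}\ge x_0-\delta>0$. For $t\ge t_*$ we have $\partial_xf=\nu(x_t)_+$, so Lemma 6 gives, inductively,

$$X_{t+1}\ge(1-28\eta\nu/S)X_t\ge e^{-56\eta\nu/S}X_t>0.$$

Finally, $\rho_t\ge x_t\ge X_t-2\delta$. $\square$

**Lemma 8.** *In the ratchet instance, $\mathbb P(\min_{t\le T+1}\rho_t<2R)\le Te^{-cL/\nu}$.*

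*Proof.* **A crossing lowers $z$.** Suppose $t_1\le T+1$ is the first time with $\rho<2R$, and let $t_0$ be the last earlier time with $\rho>21R$. By (5), $z_{t_1}<18R$, and one of $x_{t_0},z_{t_0}$ exceeds $21R$. If $x_{t_0}>21R$, monotonicity of $x$ gives $t_0<t_e$, so $z_{t_0}=x_{t_0}$. In both cases $z_{t_1}-z_{t_0}<-3R$.

For $t_0<t<t_1$ we have $t\ge t_*$, $\chi=1$ and $\chi'=0$. Hence

$$0\le\partial_xf\le21\gamma,\qquad0\le\partial_{y_j}f+s\sin(y_j/\ell)\le21\gamma\alpha/\sqrt J=s/6. \tag{8}$$

**A corrected coordinate.** Let $P$ be the $2\pi$-periodic function that falls linearly from $3/2$ to $1/2$ on $[\pi/3,2\pi/3]$ and rises linearly back over the rest of the period. Put $\Psi(y)=\int_0^yP(y'/\ell)\,dy'$. Since $P$ has mean one, $|\Psi(y)-y|\le\pi\ell$. On the rising part, $\Psi''\ge1/(6\ell)$. Define

$$Z_t=\bar x_t+\frac\alpha{\sqrt J}\sum_j\Psi(\bar y_{j,t}).$$

By (4) and Lemma 3, $|Z_t-z_t|\le R/2$. Thus $Z_{t_1}-Z_{t_0}\le-2R$.

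**Gain in one round.** On $U_j$, the vector $g_t$ is a multiple of $p_j$. Hence

$$\bar y_{j,t+1}=\bar y_{j,t}-\eta h_{j,t}\langle p_j,g_t\rangle,\qquad h_{j,t}:=\langle p_j,H_{t-1}p_j\rangle\ge h,$$

and $h_{j,t}$ is nonincreasing in $t$. A *round* of block $j$ consists of $J$ consecutive steps starting at some $t\equiv j$. At a noisy step for block $j$, put

$$X_t=-\tfrac12\Psi'(\bar y_{j,t})\,\eta h_{j,t}\sigma\xi_t,$$

and put $X_t=0$ at steps that are not noisy. We claim that a round that starts at $t$ and lies inside $(t_0,t_1)$ raises $\Psi(\bar y_j)$ by at least

$$\frac{J\eta hs}4+X_t+\frac{X_t^2}{216\ell}. \tag{9}$$

During the round, $y_j$ and $\bar y_j$ stay within $C\eta\le\ell/100$ of $y_{j,t}$.

If step $t$ is not noisy, then $\sin(y_j/\ell)\ge2/3$ throughout the round. By (8), each step raises $\bar y_j$ by at least $\eta hs/2$. Since $\Psi'\ge1/2$, (9) follows.

If step $t$ is noisy, its move lies in the rising part. The move has length at least $\eta h_{j,t}\sigma/3$, because $|\partial_{y_j}f|\le7s/6\le\sigma/6$. By Taylor's theorem, the step gains at least

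$$X_t-2\eta h_{j,t}s+\frac{(\eta h_{j,t}\sigma)^2}{108\ell}.$$

Each of the other $J-1$ steps loses at most $2\eta h_{j,t}s$. Half of the quadratic term is at least $X_t^2/(216\ell)$. By (4), the other half is at least $3J\eta h_{j,t}s$. This proves (9).

**Summing the gains.** Over all blocks, the first term of (9) contributes $\frac14\eta\alpha\sqrt Jhs$ per step to $Z$. By Lemma 6 and (8), each step lowers $\bar x$ by at most

$$\frac{28\eta}{S}\cdot21\gamma=\frac{28}{120}\,\eta\alpha\sqrt Jhs,$$

which is smaller. Step $t_0$ and the incomplete rounds contribute at most $C\eta\le R$ in magnitude. A crossing therefore forces

$$\sum_{t_0<t<t_1}\Big(X_t+\frac{X_t^2}{216\ell}\Big)\le-\frac{R\sqrt J}\alpha. \tag{10}$$

**Probability of a crossing.** Each $X_t$ is a predictable multiple of a fresh sign. Put $\lambda=1/(108\ell)$. Since $\cosh y\le e^{y^2/2}$, for each fixed $t_0$ the process

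$$\exp\Big(-\sum_{t_0<\tau\le t}\big(\lambda X_\tau+\tfrac12\lambda^2X_\tau^2\big)\Big)$$

is a nonnegative supermartingale starting at one. By the maximal inequality, (10) holds for some $t_1$ with probability at most $\exp(-\lambda R\sqrt J/\alpha)$. By (4), this is at most $e^{-cL/\nu}$. A union bound over $t_0\le T$ finishes the proof. $\square$

### A.3 Non-convex Analysis

**Proof of Theorem 1.** Write $\bar\nabla_t=\nabla f(\bar\theta_t)$ and $F_t=\mathbb Ef(\bar\theta_t)-f^*$. Polarization, smoothness and Lemmas 2 and 3 give

$$\langle\bar\nabla_t,H_{t-1}\nabla_t\rangle\ge\frac{\|\bar\nabla_t\|^2+\|\nabla_t\|^2}{12S}-C\eta^2.$$

Set $\lambda=0$, or, under Assumption 4, set $\lambda=\eta\mu/(6S)$ provided this is at most one. In either case, the descent inequality at $\bar\theta_t$ yields

$$F_{t+1}\le(1-\lambda)F_t-\frac\eta{12S}\mathbb E\|\nabla_t\|^2+\frac{L\eta^2}2\mathbb E\|H_{t-1}b_t\|^2+C\eta^3.$$

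Multiply by $\pi_t=(1-\lambda)^{T-t}$, sum, and apply Lemma 4. By Young's inequality, $C\eta^2\|\nabla_t\|\le\frac\eta{24S}\|\nabla_t\|^2+C\eta^3$. We obtain

$$
F_{T+1}+\frac\eta{24S}\sum_t\pi_t\,\mathbb E\|\nabla_t\|^2\le(1-\lambda)^T\Delta+(\eta^2LK+C\eta^3)\sum_t\pi_t+C\eta^2. \tag{11}
$$

Taking $\lambda=0$ and using $F_{T+1}\ge0$ proves the theorem. $\square$

**Proof of Theorem 2.** Take $x_0=\frac12\sqrt{\Delta/\nu}$. Then $\nu\le cL$ and (6) hold whenever $\nu\le1/C$.

(a) In the plain instance, take $\nu=S/(56\eta T)$. Lemma 7 gives $\rho_t\ge x_0/3$, so Lemma 5 gives $\|\nabla_t\|^2\ge c\nu\Delta=cS\Delta/(\eta T)$ for all $t\le T$.

In the ratchet instance, take $\nu=(46\gamma)^2/\Delta\le C\eta$, so that $x_0=23R$. The failure probability in Lemma 8 is at most $Te^{-1/(C\eta)}\le1/2$. Outside that event, $\|\nabla_t\|^2\ge\gamma^2/81=c\,\eta LKS$ for all $t\le T$. Choose whichever instance gives the larger bound.

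(b) Let $C_*$ be the constant in the range of step sizes in (a). Within that range, apply the AM–GM inequality.

If $\eta<C_*/T$, the plain instance with $\nu=S/(56C_*)$ gives $\|\nabla_t\|^2\ge1/C$ throughout.

If $\eta>1/(C_*\log T)$, let $f$ depend only on $x$, with derivative $Lx$ clipped to $[-G/2,G/2]$. Start at zero and add independent noise $\pm\sigma/2$ to the first coordinate. Then $\tilde g_t=g_t$, and the two possible values of $m_{t,1}$ differ by $(1-\beta_1)\sigma$. By Lemma 2, with probability at least $1/2$,

$$|x_{t+1}-x_t|\ge\frac{\eta(1-\beta_1)\sigma}{12S}.$$

Hence $\mathbb E\|\nabla_t\|^2+\mathbb E\|\nabla_{t+1}\|^2\ge1/(C\log^2T)$.

In both outer ranges, the average exceeds $\sqrt{L\Delta S^2K/T}$ once $T\ge C$. $\square$

### A.4 Analysis Under the PL Condition

**Proof of Theorem 3.** Use (11) with $\lambda=\eta\mu/(6S)=2\log T/T\le1$. Since $\sum_t\pi_t\le1/\lambda$,

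$$F_{T+1}\le\frac\Delta{T^2}+\frac{6\eta LKS}\mu+C\eta^2.$$

Smoothness and $\|\nabla f\|^2\le2L(f-f^*)$ give $f(\theta)-f^*\le2(f(\bar\theta)-f^*)+L\|\theta-\bar\theta\|^2$. Apply this at time $T+1$, use Lemma 3, and substitute $\eta$. $\square$

**Proof of Theorem 4.** Take $\nu=500\mu$ and $x_0=G/L$. Since $\mu\le cL$ and $\eta\le1/C$, condition (6) holds and $x_0\ge23R$. By Lemma 5, both instances satisfy Assumption 4. Put $\eta_1=S\log T/(224\nu T)$.

If $\eta\le\eta_1$, use the plain instance. Lemma 7 gives $\rho_{T+1}\ge x_0T^{-1/4}-C\log T/T$. For $T\ge C$, this implies $f(\theta_{T+1})\ge1/(C\sqrt T)$, which exceeds the claimed bound.

If $\eta>\eta_1$, use the ratchet instance. For $2\le T\le e^{cL/\mu}$ with $c$ small enough, Lemma 8 gives $\rho_{T+1}\ge2R$ with probability at least $1/2$. Therefore

$$
\mathbb Ef(\theta_{T+1})\ge\nu R^2=\frac{\gamma^2}\nu\ge\frac{c\,\eta_1LKS}\nu=\frac{c\,LS^2K\log T}{\mu^2T}.\qquad\square
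$$
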